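# Data fusion using a source truncated to an unknown region

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a bounded mean from two samples of comparable size. One is drawn from the target distribution. The other is drawn from the target truncated to an unknown member of a known class of regions. We ask when the efficiency bound for a known region remains attainable, uniformly over target distributions and regions. With total sample size $n$, we construct an estimator that attains it whenever the $\lceil\sqrt n\rceil$-fold intersections of the regions have Vapnik–Chervonenkis dimension $o(n)$. This condition is also necessary if the regions are defined by any number of criteria from a fixed family, or if the class is closed under intersection. In these two cases, once the dimension is of larger order than $n$, discarding the truncated source is asymptotically optimal for worst-case excess risk. For example, $k$ unknown linear criteria cost nothing if and only if $k=o(\sqrt n)$ in dimensions two and three, and if and only if $k=o(\sqrt n/\log n)$ in any fixed higher dimension. For a fixed target with a Lebesgue density, an unknown convex or monotone region costs nothing in any dimension.

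## 1 Introduction

Data fusion improves precision by exploiting a known relationship between an external source and a target population. Efficiency theory is available when the two share conditional distributions (Li and Luedtke, 2023; Graham et al., 2024) or functionals of them (Xu et al., 2026). It is also available when their density ratio is proportional to a known weight function (Vardi, 1985; Gill et al., 1988), or to one with finitely many unknown smooth parameters (Qin, 1998; Gilbert, 2000). Li et al. (2023) call sources of the last kind *weakly aligned* and derive the efficiency bound for a general smooth estimand. They show that estimating the parameters of the weight uses up part of the gain, and that an unrestricted weight leaves none.

One of their two introductory examples is a telescope that records an object only if its luminosity exceeds a threshold. The weight is then an indicator. It is neither differentiable in its parameter nor bounded away from zero, so their efficiency theorem does not cover it. Moreover, truncation is rarely described by one threshold. A survey may have an irregular detection region, and a registry may apply many undocumented eligibility criteria. How complicated can an unknown truncation region be before it costs any efficiency?

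Unknown truncation has been studied for parametric families observed only through the truncated sample (Kontonis et al., 2019; Lee et al., 2026; Kouridakis et al., 2026). Those works bound sample and computational complexity. Our question concerns a nonparametric target and the exact constant in the risk.

We find that the answer is not determined by the number of unknown parameters. It is governed by the Vapnik–Chervonenkis (VC) dimension of the $\lceil\sqrt n\rceil$-fold intersections of the candidate regions. Our first contribution is an estimator of bounded means that attains the known-region bound whenever this dimension is $o(n)$. It selects the observations to pool by adapting the Rejectron algorithm of Goldwasser et al. (2020); a related iterative intersection appears in Lee et al. (2026). Our main contribution is a converse with no logarithmic gap. It holds for regions built from an arbitrary fixed family of criteria, and for intersection-closed classes. The proof shows that shattering lets many small excluded sets imitate an exponential tilt, under which a source is useless for estimating a mean.

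## 2 Notations and Assumptions

We write $[n]=\{1,\dots,n\}$ and $Qf=\int f\,dQ$. The *trace* of a set on a finite set of points is its intersection with that set. A class $\mathcal C$ *shatters* a finite set if every subset is a trace, and $\mathrm{VC}(\mathcal C)$ is the supremum of the sizes of shattered sets. We let $\mathcal C^{\cap r}$ denote the class of intersections of $r$ members of $\mathcal C$, not necessarily distinct.

We use two classical facts. A class of VC dimension at most $V$ has at most $(N+1)^V$ traces on $N$ points, and at most $(eN/V)^V$ if $1\le V\le N$ (Sauer, 1972). Also, by Blumer et al. (1989, Lemma 3.2.3),
$$\mathrm{VC}(\mathcal C^{\cap m})\le 2m\log_2(3m)\,\mathrm{VC}(\mathcal C).\tag{1}$$

We observe $n$ independent copies of $(Z,S)$, where $Z\in\mathcal Z$ and $S\in\{1,2\}$ is the data source. The probabilities $\delta_s=P(S=s)\in(0,1)$ are fixed. The estimand is $Qf$, where $Q$ is an unrestricted target distribution and $f:\mathcal Z\to[0,1]$ is known.

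**Condition 1** *(Alignment up to truncation).* For a known class $\mathcal C$ of subsets of $\mathcal Z$:

- **1a** *(Aligned source)* $Z\mid S=1$ has distribution $Q$;
- **1b** *(Truncated source)* $Z\mid S=2$ has distribution $Q(\cdot\mid C)$ for an unknown $C\in\mathcal C$ with $Q(C)>0$.

This is the model of Li et al. (2023) with $Z$ treated as a single block and weight function $1_C$. We allow $\mathcal Z$ and $\mathcal C=\mathcal C_n$ to depend on $n$. We assume that singletons and members of $\mathcal C$ are measurable, as is the event that some member picks out a given set of sample indices.

**Example 2.1. Undocumented eligibility criteria.** A unit enters the second source only if it meets $k_n$ unknown criteria from a family $\mathcal E$, so that $\mathcal C_n=\mathcal E^{\cap k_n}$. For linear criteria, $\mathcal E$ consists of half-spaces.

**Example 2.2. Shape-restricted detection.** The region is known only to be a box, a closed convex set, or a Borel upper set in $\mathbb R^d$. An upper set contains every point that is coordinatewise at least as large as one of its points. Each of these classes is closed under intersection.

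Our upper bounds need only Condition 1. Our lower bounds also use the following condition, which covers both examples.

**Condition 2** *(Structure of the class).* One of the following holds:

- **2a** $\mathcal C_n=\mathcal E^{\cap k_n}$ for positive integers $k_n$ and a family $\mathcal E$ that does not depend on $n$;
- **2b** each $\mathcal C_n$ is closed under finite intersections.

## 3 Methods

We first record the efficiency bound for a known region. We then construct an estimator that does not use the region, and finally determine when any estimator can match the bound. Proofs are in the Appendix.

Let $\mu=E_Q[f(Z)\mid Z\in C]$ and $\pi=\delta_2/\{\delta_1Q(C)+\delta_2\}$. Then $\pi\ge\delta_2$ and $P(S=2\mid Z)=\pi1_C(Z)$. The following is a special case of the theory for known weights (Gill et al., 1988; Bickel et al., 1993).

**Lemma 1** *(The canonical gradient when $C$ is known).* Under Condition 1 with $C$ known, the canonical gradient of $Qf$ is
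$$D(z,s)=\delta_1^{-1}\Big[1(s=1)\{f(z)-Qf\}+1_C(z)\{1(s=2)-\pi\}\{f(z)-\mu\}\Big].$$
Its variance is
$$\sigma^2(f,Q,C)=\delta_1^{-1}\big\{\mathrm{var}_Q(f)-\pi Q(C)\,\mathrm{var}_Q(f\mid C)\big\}.\tag{2}$$

We measure the cost of not knowing $C$ by the minimax excess risk
$$\mathcal R_n=\sup_f\,\inf_T\,\sup_{Q,C}\big\{nE_{Q,C}(T-Qf)^2-\sigma^2(f,Q,C)\big\}.$$
Here $T$ ranges over all estimators and $(Q,C)$ over all pairs satisfying Condition 1.

Taking $f=0$ shows that $\mathcal R_n\ge0$. The target-only sample mean has scaled risk $\mathrm{var}_Q(f)/\delta_1+o(1)$, uniformly. Since $\pi Q(C)\le\delta_2$, it follows that
$$0\le\mathcal R_n\le\frac{\delta_2}{4\delta_1}+o(1).\tag{3}$$

Our estimator pools the observations that it trusts to lie in $C$. The two possible errors have different effects. Trusting a point outside $C$ creates bias, so we allow only $o(\sqrt n)$ such errors. Distrusting a point inside $C$ only adds variance, so we can allow $o(n)$. For an integer tolerance $t\ge0$, we proceed as follows.

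1. Split $[n]$ into two folds by independent fair coin flips. Initially trust every observation.
2. For each fold, look for a member of $\mathcal C$ that contains all source-2 observations of the other fold and excludes more than $t$ trusted observations of this fold. Withdraw trust from the observations of this fold that it excludes. Repeat until no such member exists, breaking ties by a fixed ordering of index sets.
3. Let $\chi_i$ indicate that observation $i$ is still trusted. Let $\hat\pi$ be the proportion of trusted observations that come from source 2, and let $n_1$ be the size of source 1. Set
$$\hat Qf=\frac1{n_1}\sum_{i=1}^n\big\{(1-\chi_i)1(S_i=1)+\chi_i(1-\hat\pi)\big\}f(Z_i).$$

We take $\hat\pi=0$ if nothing is trusted, and use the pooled mean if $n_1=0$. The weights are nonnegative, sum to one and do not depend on $f$. Replacing $\chi_i$ by $1_C(Z_i)$ gives the estimator of Vardi (1985).

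**Theorem 2** *(Attaining the known-region bound).* Suppose Condition 1 holds, where $f$, $Q$, $C$, $\mathcal C$ and $t$ may all depend on $n$. Let $r=\lceil n/(t+1)\rceil$, and let $\Pi_n$ be the number of traces of $\mathcal C^{\cap r}$ on $\{Z_1,\dots,Z_n\}$. If $t=o(\sqrt n)$ and $E\log\Pi_n=o(n)$, then
$$E\Big[\Big\{\sqrt n(\hat Qf-Qf)-n^{-1/2}\sum_{i=1}^nD(Z_i,S_i)\Big\}^2\Big]\to0.\tag{4}$$

By the delta method, the corresponding expansion in probability holds for smooth functions of finitely many bounded means. The theorem also covers some infinite-dimensional weight models.

**Corollary 3** *(Convex and monotone regions).* Let $\mathcal C$ be the class of closed convex sets, or of Borel upper sets, in $\mathbb R^d$. If Condition 1 holds for a fixed $C$ and a fixed $Q$ with a Lebesgue density, then (4) holds with $t=0$.

In the convex case, a point is trusted exactly when it lies in the convex hull of the other fold's source-2 points. No convergence rate for this hull is needed. Baldin and Reiß (2016) exploit a related phenomenon, estimating the volume of a convex body faster than the body itself.

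We now turn to necessity. Li et al. (2023, Appendix F) observe that a source tilted by $\exp(\beta z)$, with $\beta$ unknown, gives no gain for the mean. Truncation can imitate such a tilt. Take $f=1_G$ and remove many small random sets, which we call *holes*, from $G$. On average, the second source is then tilted in the direction $f$. The imitation succeeds provided the holes cannot be detected from their clustering. The next lemma extracts such holes from shattering alone.

**Lemma 4** *(Shattering yields holes with small overlap).* Let $\mathcal F$ be a family of subsets of an $N$-point set $\mathcal X$ with $\mathrm{VC}(\mathcal F)\le V$. Suppose every nonempty subset of $\mathcal X$ is a union of at most $r$ members of $\mathcal F$. Put $\theta=1/\{512(V+2)^2\}$. Then there is a distribution $\nu$ on
$$\mathcal F_0=\{H\in\mathcal F:\ N/(4r)\le|H|\le V\log_2(N+1)+5\}$$
such that independent draws $H,H'$ from $\nu$ satisfy
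$$E(1+\theta)^{|H\cap H'|}-1\le 400\,(E|H|)^2/N.\tag{5}$$

For any distribution, $E|H\cap H'|\ge(E|H|)^2/N$. Thus (5) controls an exponential moment at the smallest order possible for the first moment. Sauer's lemma has been combined with random subsets in work on sunflowers and thresholds (Balogh et al., 2024; Shangguan, 2026). The first step of our proof is close in spirit to the level-set argument of Ge et al. (2026).

Combining Lemma 4 with an information inequality gives our main result.

**Theorem 5** *(When unknown truncation is free).* Suppose Condition 1 holds, and let
$$v_n=\mathrm{VC}\big(\mathcal C_n^{\cap\lceil\sqrt n\rceil}\big).$$

(a) If $v_n=o(n)$, then $\mathcal R_n\to0$. Moreover, for a tolerance depending only on $(\mathcal C_n)$, the limit (4) holds uniformly in $f$, $Q$ and $C$.

(b) Under Condition 2, $\mathcal R_n\to0$ only if $v_n=o(n)$.

(c) Under Condition 2, if $v_n/n\to\infty$, then $\mathcal R_n\to\delta_2/(4\delta_1)$.

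By (3), the limit in (c) is attained by the target-only mean.

## 4 Illustration

Each model below has of order $k_n$ real parameters. Their capacities for unknown truncation nevertheless differ.

**Corollary 6** *(Sharp thresholds).* Under Condition 1, in each row of the table, $\mathcal R_n\to0$ if and only if $k_n/k_n^*\to0$. If $k_n/k_n^*\to\infty$, then $\mathcal R_n\to\delta_2/(4\delta_1)$.

| Truncation region | Order of $v_n$ | Threshold $k_n^*$ |
|---|---|---|
| The line with $k_n$ intervals removed | $k_n\sqrt n$ | $\sqrt n$ |
| Intersection of $k_n$ half-spaces in $\mathbb R^2$ or $\mathbb R^3$ | $k_n\sqrt n$ | $\sqrt n$ |
| Intersection of $k_n$ half-spaces in $\mathbb R^d$, fixed $d\ge4$ | $k_n\sqrt n\log(k_n\sqrt n)$ | $\sqrt n/\log n$ |
| Axis-parallel box in $\mathbb R^{k_n}$ | $k_n$ | $n$ |

The corollary follows from Theorem 5 and known VC dimensions. Unions of $r$ intervals have dimension $2r$, and boxes in $\mathbb R^k$ have dimension $2k$. Intersections of $r$ half-spaces have dimension $2r+1$ in the plane (Blumer et al., 1989) and at most $4r$ in $\mathbb R^3$ (Dobkin and Gunopulos, 1995). For $d\ge4$ the order is $dr\log r$, by (1) and Csikós et al. (2019, Theorem 1).

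The lower bounds are proved with discrete targets that depend on $n$, but the phenomenon does not require them. In the first row, the proof can be run with the points of $G$ replaced by equal subintervals of $[0,1/2)$, each hole being one subinterval, and the extra point $z_0$ replaced by $[1/2,1]$. Positions within these intervals are ancillary. Hence, when $k_n/\sqrt n\to\infty$, the whole gain for the fixed estimand $Q([0,1/2))$ is lost already among two-step densities converging to the uniform density.

## 5 Discussion

Smooth weights and truncation weights consume information differently. An unknown smooth parameter generally removes part of the gain from fusion. A truncation model can have a growing number of parameters at no first-order cost. Under Condition 2, its worst-case cost passes from zero to the entire gain at the single scale $v_n\asymp n$.

Several limitations remain. We prove necessity only under Condition 2. When $v_n\asymp n$, we show that the cost is positive but do not compute it. The lower bounds concern the worst case, and Corollary 3 shows that fixed targets can be more favorable. Step 2 of the estimator requires a search over $\mathcal C$, which may be computationally hard. Finally, we truncate the joint distribution of $Z$. Truncating a conditional distribution under arbitrary covariate shift would make $\pi$ an unknown function, and we have not treated that case.

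# Appendix

Throughout, $B_i=1(S_i=2)$.

## A Proof of Lemma 1

When $C$ is known, perturbing $Q$ in the direction $g$ gives the score $g(z)-E[g(Z)\mid S=s]$. The function $D$ has this form with $g=\delta_1^{-1}\{f-\pi1_C(f-\mu)\}$, so it lies in the tangent space.

The first term of $D$ is the gradient of the target-only mean. The second term has conditional mean zero given $Z$, because $P(S=2\mid Z)=\pi$ on $C$. It also has conditional mean zero given $S$, by the definition of $\mu$. It is therefore orthogonal to every score, and $D$ is the canonical gradient.

The second term has variance $\delta_1^{-2}P(Z\in C)\pi(1-\pi)\mathrm{var}_Q(f\mid C)$, and $(1-\pi)P(Z\in C)=\delta_1Q(C)$. Pythagoras' theorem gives (2). ∎

## B Proof of Theorem 2

**Counting the errors.** Let
$$F^+=\sum_i\chi_i1(Z_i\notin C),\qquad F^-=\sum_i(1-\chi_i)1(Z_i\in C).$$
The true region contains every source-2 observation, so the stopping rule gives $F^+\le2t$.

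Fix a fold. Each iteration removes at least $t+1$ observations, so there are at most $r$ iterations. If there is at least one, the distrusted observations of the fold lie outside a member of $\mathcal C^{\cap r}$ that contains all source-2 observations of the other fold.

Condition on $Z_1,\dots,Z_n$. Each index with $Z_i\in C$ is independently a source-2 observation of the other fold with probability $\pi/2\ge\delta_2/2$. A given trace that omits at least $m$ indices with $Z_i\in C$ therefore contains all those observations with probability at most $e^{-\delta_2m/2}$. So the fold contributes at least $m>0$ to $F^-$ with probability at most $\min(1,\Pi_ne^{-\delta_2m/2})$. Integrating over $m$ and adding the folds,
$$EF^-\le(4/\delta_2)(1+E\log\Pi_n)=o(n).$$

**Replacing $\chi_i$ by $1_C(Z_i)$.** For $|g|\le1$, define
$$\Lambda(g)=\sum_i\chi_i(B_i-\pi)g(Z_i),\qquad \Lambda^0(g)=\sum_i1_C(Z_i)(B_i-\pi)g(Z_i).$$
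Fix a fold, and condition on all the $Z_i$, the split and the source labels of the other fold. The $\chi_i$ of this fold are then fixed. The variables $B_i-\pi$ of this fold with $Z_i\in C$ are independent, centered and bounded by one. Indices with $Z_i\notin C$ contribute at most $2t$ in total. Hence
$$\|\Lambda(g)-\Lambda^0(g)\|_2\le2t+2(EF^-)^{1/2}=o(\sqrt n),\qquad \|\Lambda(g)\|_4=O(\sqrt n).\tag{6}$$

**The expansion.** Let $\hat\mu$ be the average of $f$ over the trusted observations, or $\mu$ if there are none. Observation $i$ has weight $\{1-B_i+\chi_i(B_i-\hat\pi)\}/n_1$, and $\sum_i\chi_i(B_i-\hat\pi)=0$. For $n_1>0$, it follows that
$$n_1(\hat Qf-Qf)=\sum_i(1-B_i)\{f(Z_i)-Qf\}+\Lambda(f-\mu)-\Lambda(1)(\hat\mu-\mu).\tag{7}$$

Since $E[1_C(Z)\{f(Z)-\mu\}]=0$ and $F^++F^-=o_p(n)$, we have $\sum_i\chi_i\{f(Z_i)-\mu\}=o_p(n)$. Also $\sum_i\chi_i\ge\sum_iB_i-F^-=\delta_2n+o_p(n)$. Thus $\hat\mu-\mu\to0$ in probability, and in $L^4$ because it is bounded.

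By (6) and Hölder's inequality, the right side of (7) equals $\delta_1\sum_iD(Z_i,S_i)$ plus a term of $L^2$ norm $o(\sqrt n)$. By Hoeffding's inequality, $|n_1/(n\delta_1)-1|\le n^{-1/4}$ outside an event of probability $o(1/n)$. On that exceptional event, the squared quantity in (4) is $O(n)$. This proves (4). ∎

## C Proof of Corollary 3

Both classes are closed under intersection, so $\mathcal C^{\cap r}=\mathcal C$. Fix $\epsilon>0$. Choose a cube that contains $Z$ with probability at least $1-\epsilon/2$, and divide it into $m^d$ equal cells.

Uniformly over convex sets and upper sets, only $O(m^{d-1})$ cells meet both the set and its complement. The law of $Z$ is absolutely continuous, so for large $m$ these cells have total probability at most $\epsilon/2$.

Label each cell as inside, outside or mixed. There are finitely many labelings. A labeling determines the trace except on the mixed cells and the exterior of the cube, which together have probability at most $\epsilon$. The law of large numbers gives $\limsup n^{-1}E\log\Pi_n\le\epsilon\log2$. Since $\epsilon$ is arbitrary, Theorem 2 applies. ∎

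## D Proof of Lemma 4

Let $W$ be a uniformly random subset of $\mathcal X$. A given set of size greater than $u$ lies in $W$ with probability at most $2^{-u}$. By Sauer's lemma, for every $Y\subseteq\mathcal X$,
$$P\{\text{some }H\in\mathcal F\text{ has }H\subseteq W\text{ and }|H\cap Y|>u\}\le(|Y|+1)^V2^{-u}.\tag{8}$$
Below, $K$ ranges over nonempty subsets of $\mathcal X$. For a function $g\ge0$ of $K$, put
$$\|g\|^2=\sum_K(2\theta)^{-|K|}g(K)^2.$$

**Step 1.** *With probability at least $1-1/225$, every $H\in\mathcal F$ contained in $W$ satisfies $\sum_{K\subseteq H}g(K)\le7\|g\|$.*

We may assume $\|g\|=1$. Put $\alpha=\sqrt{2\theta}=1/\{16(V+2)\}$. For integers $s,j\ge1$, let
$$\mathcal K_{s,j}=\{K:\ |K|=j,\ \ 2^{-s}<g(K)\alpha^{-j}\le2^{1-s}\}.$$
These families cover the support of $g$, and $|\mathcal K_{s,j}|\le4^s$. The union $Y_{s,j}$ of the members of $\mathcal K_{s,j}$ therefore satisfies $|Y_{s,j}|+1\le2^{2s+j}$.

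Apply (8) to $Y_{s,j}$ with $u_{s,j}=2(V+2)(s+j)$. The failure probability is at most $2^{-4(s+j)}$, and these bounds sum to $1/225$.

Outside the failure events, every $H\in\mathcal F$ contained in $W$ has $|H\cap Y_{s,j}|\le u_{s,j}$ for all $s,j$. We have $\binom mj\le(4\alpha)^{-j}e^{4\alpha m}$ and $4\alpha u_{s,j}=(s+j)/2$. Therefore
$$\sum_{K\subseteq H}g(K)\le\sum_{s,j\ge1}2^{1-s}\alpha^j\binom{u_{s,j}}j\le2\sum_{s\ge1}\Big(\frac{\sqrt e}2\Big)^s\sum_{j\ge1}\Big(\frac{\sqrt e}4\Big)^j<7.$$

**Step 2.** *Let $\Gamma=\sum_K\theta^{-|K|}g(K)^2$. Some $H\in\mathcal F_0$ satisfies*
$$\sum_{K\subseteq H}g(K)\le7|H|\sqrt{8\Gamma/N}.\tag{9}$$

Put $g_x(K)=g(K)1(x\in K)$. Since $|K|2^{-|K|}\le1$, we have $\sum_x\|g_x\|^2\le\Gamma$. Form $W'\subseteq W$ by deleting:

- each $x$ with $\|g_x\|^2>8\Gamma/N$, of which there are at most $N/8$;
- each $x$ for which the conclusion of Step 1 fails for $g_x$;
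- every point, if $W$ contains a member of $\mathcal F$ larger than $V\log_2(N+1)+5$.

By (8), the last event has probability at most $1/32$. Thus
$$E|W'|\ge N\left(\tfrac12-\tfrac18-\tfrac1{225}-\tfrac1{32}\right)>N/4.$$
Fix an outcome with $|W'|\ge N/4$, and write $W'$ as a union of at most $r$ members of $\mathcal F$. The largest of these, $H$, belongs to $\mathcal F_0$. It is contained in $W$, and none of its points was deleted. Hence
$$\sum_{K\subseteq H}g(K)\le\sum_{x\in H}\sum_{K\subseteq H}g_x(K)\le7\sum_{x\in H}\|g_x\|,$$
which gives (9). Taking $g=0$ shows in particular that $\mathcal F_0$ is nonempty.

**Step 3.** Consider nonnegative measures $\rho$ on $\mathcal F_0$ with $\sum_H\rho(H)|H|=1$, and write $\rho_K=\rho\{H:K\subseteq H\}$. Choose $\rho$ to minimize
$$\Phi=\sum_K\theta^{|K|}\rho_K^2$$
over this compact convex set. For each $H\in\mathcal F_0$, the derivative toward the measure with mass $1/|H|$ at $H$ is nonnegative. That is,
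$$\sum_{K\subseteq H}\theta^{|K|}\rho_K\ge\Phi|H|.$$

Apply Step 2 to $g(K)=\theta^{|K|}\rho_K$, for which $\Gamma=\Phi$. We obtain $\Phi\le7\sqrt{8\Phi/N}$, so $\Phi\le392/N$.

Let $\nu=\rho/\rho(\mathcal F_0)$. Then $E|H|=1/\rho(\mathcal F_0)$, and
$$E(1+\theta)^{|H\cap H'|}-1=\sum_K\theta^{|K|}\nu(K\subseteq H)^2=\Phi\,(E|H|)^2.$$
This proves (5). ∎

## E An information bound for random holes

Ritov and Bickel (1990) used mixtures over fine perturbations to show that information bounds can be unattainable. We combine that idea with the integration by parts behind the van Trees inequality (Gill and Levit, 1995), differentiating along a Poisson stream of holes.

**Lemma S1** *(Holes imitate a tilt).* Fix $p\in(0,1/2]$, $\epsilon\in(0,1]$ and $h,\lambda,L>0$. Suppose that, for each $n$ in a subsequence, there are a set $G\subset\mathcal Z$ of size $M$, a point $z_0\notin G$, a number $a>0$ and a distribution $\nu$ of subsets $H$ of $G$ such that:

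1. $M\ge4pn/\lambda$, and $|H|\le L\log n$ almost surely;
2. $a\le\nu(x\in H)\le(1+\epsilon)a$ for every $x\in G$;
3. the overlap $J=|H\cap H'|$ of independent draws satisfies $E[J^2e^{\lambda J}]\le La^2M$;
4. if a Poisson number of independent holes is drawn, with mean $\kappa=h/(a\sqrt n)$, then with probability $1-o(1/n)$, removing any subfamily of them from $G\cup\{z_0\}$ leaves a trace of $\mathcal C_n$.

Put $\omega=p(1-p)$ and $\Xi=\epsilon^2+8L\lambda+40/(h^2\omega)$. Then, along the subsequence, for every $0\le\tau\le1/(1+\epsilon)$,
$$\liminf\mathcal R_n\ge\frac{\omega}{\delta_1+\delta_2(1-\tau)^2+\tau^2\Xi}-\omega.\tag{10}$$

*Proof.* **The prior.** Take $f=1_G$. Let $Q_0$ put mass $1-p$ at $z_0$ and mass $p/M$ at each point of $G$. Define $dQ_\vartheta\propto e^{\vartheta f/\sqrt n}dQ_0$.

Let independent holes with law $\nu$ arrive at rate $\kappa$ during $[0,1]$. Let $C_b$ be $G\cup\{z_0\}$ with the holes that arrived by time $b$ removed.

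Fix $A>0$. Independently of the holes and of each other, draw $b$ and $\vartheta/A$ from the density $30u^2(1-u)^2$ on $[0,1]$. This density vanishes at both endpoints and has Fisher information $40$. Generate the data from $(Q_\vartheta,C_b)$.

The expected fraction of $G$ removed is at most $2\kappa a=2h/\sqrt n$. Hence $Q_\vartheta(C_b)\to1$ in probability, and (2) gives $E\sigma^2(f,Q_\vartheta,C_b)\to\omega$.

It suffices to consider nonrandomized estimators $T$ with values in $[0,1]$. Put $\Delta=\sqrt n(T-Q_\vartheta f)$, so that $\Delta^2\le n$. By assumption 4, parameters outside the model contribute $o(1)$ to $E\Delta^2$. It therefore suffices to bound $\liminf E\Delta^2$ below by the first term in (10).

**An information inequality.** Given $\vartheta$ and $C=C_b$, write $P_C=Q_\vartheta(\cdot\mid C)$. Because $z_0\in C$, for large $n$ we have $P_C(\{x\})\le3p/M$ on $G$. Consequently $P_C(H)=O(\log n/n)$, uniformly.

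The density of $P_{C\setminus H}$ with respect to $P_C$ is $1+\xi_H$, where
$$\xi_H=\frac{P_C(H)-1_H}{1-P_C(H)}.$$
Define the score for $\vartheta$ and the likelihood ratio for one further hole:
$$U=n^{-1/2}\sum_i\big\{f(Z_i)-E_{\vartheta,C}[f(Z_i)\mid S_i]\big\},\qquad \mathcal L=E_H\prod_i\{1+B_i\xi_H(Z_i)\}.$$

The sample space and the state space of $C_b$ are finite. So $m(\vartheta,b)=E[\Delta\mid\vartheta,b]$ is smooth, with
$$\partial_\vartheta m=E[\Delta U\mid\vartheta,b]-\mathrm{var}_{Q_\vartheta}(f),\qquad \partial_bm=\kappa E[\Delta(\mathcal L-1)\mid\vartheta,b].$$
Let $c=\tau/h$. Integrate $\partial_\vartheta m+c\,\partial_bm$ by parts against the prior, and apply the Cauchy–Schwarz inequality. Both $U$ and $\mathcal L-1$ are centered given $(\vartheta,b,C_b)$, so they are orthogonal to the prior scores. This yields
$$\{\omega+o(1)\}^2\le E\Delta^2\cdot\Big[E\{U+c\kappa(\mathcal L-1)\}^2+40/A^2+40c^2\Big].\tag{11}$$

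Expand $\mathcal L-1=\mathcal L_1+\mathcal L_2$, where $\mathcal L_1=\sum_iB_iE_H\xi_H(Z_i)$. The remainder $\mathcal L_2$ consists of products of at least two independent centered factors. It is therefore conditionally orthogonal to $U$ and $\mathcal L_1$.

**The linear term.** Let
$$\tilde f=f-(\tau/a)E_H\big[1_H/\{1-P_C(H)\}\big].$$
Since $c\kappa\sqrt n=\tau/a$, the conditional second moment of $U+c\kappa\mathcal L_1$ is
$$\delta_1\mathrm{var}_{Q_\vartheta}(f)+\delta_2\mathrm{var}_{P_C}(\tilde f).$$
We have $\tilde f(z_0)=0$. By assumption 2, the values of $\tilde f$ on $G$ lie in $[1-\tau(1+\epsilon)-o(1),\,1-\tau]$, whose left endpoint is at least $-o(1)$.

Decompose the variance according to whether $Z\in G$. Since $P_C(G)\to p$ in probability,
$$E\,\mathrm{var}_{P_C}(\tilde f)\le\omega(1-\tau)^2+p\tau^2\epsilon^2/4+o(1).$$
As $p/4\le\omega$, it follows that
$$E(U+c\kappa\mathcal L_1)^2\le\omega\{\delta_1+\delta_2(1-\tau)^2+\tau^2\epsilon^2\}+o(1).\tag{12}$$

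**The remainder.** The conditional second moment of $\mathcal L_2$ is $E_{H,H'}[(1+y)^n-1-ny]$, where
$$y=\delta_2\,\frac{P_C(H\cap H')-P_C(H)P_C(H')}{\{1-P_C(H)\}\{1-P_C(H')\}}.$$
Put $\lambda_n=4pn/M\le\lambda$ and $\eta=2|H||H'|/M$. By assumption 1, $\eta=o(1)$ uniformly. For large $n$ we have $n|y|\le\lambda_n(J+\eta)$. Considering $J=0$ and $J\ge1$ separately,
$$(1+y)^n-1-ny\le\tfrac12(ny)^2e^{n|y|}\le\lambda_n^2(J^2e^{\lambda J}+\eta^2).$$
Assumption 2 gives $E\eta\le8a^2M$, so $E\eta^2=o(a^2M)$. By assumption 3,
$$c^2\kappa^2E\mathcal L_2^2\le\frac{\tau^2}{a^2n}\lambda_n^2\{L+o(1)\}a^2M=4p\lambda_n\tau^2\{L+o(1)\}\le8\omega L\lambda\tau^2+o(1).\tag{13}$$

Substitute (12) and (13) into (11). Letting $n\to\infty$ and then $A\to\infty$ proves (10). ∎

## F Proof of Theorem 5

**Part (a).** Choose integers $m_n\to\infty$ so slowly that $m_n\log(3m_n)(v_n+1)=o(n)$. Set $t=\lfloor\sqrt n/m_n\rfloor$. Then $t=o(\sqrt n)$, and the integer $r$ of Theorem 2 is at most $m_n\lceil\sqrt n\rceil$.

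By (1), $\mathrm{VC}(\mathcal C_n^{\cap r})=o(n)$. Sauer's lemma then gives $\log\Pi_n=o(n)$ uniformly over samples. Theorem 2 applies along every sequence $(f_n,Q_n,C_n)$, so (4) holds uniformly. Since $\sigma^2\le1/(4\delta_1)$, it follows that $\mathcal R_n\to0$.

**Construction for parts (b) and (c).** Work along a subsequence on which $v_n/n$ is bounded away from zero. Fix $h>0$ and $\epsilon\in(0,1]$. We claim that there are constants $L,\lambda_0,\gamma>0$ and, for large $n$, objects $(G,z_0,a,\nu)$ with
$$M\ge\gamma\min(v_n,n^2),\qquad |H|\le L\log n,\tag{14}$$
that satisfy assumptions 2–4 of Lemma S1 for every $\lambda\le\lambda_0$.

*Case I: Condition 2b holds, or Condition 2a holds with $\mathrm{VC}(\mathcal E)=\infty$.* Here $\mathcal C_n$ itself shatters a set of $\min(v_n,n^2)$ points. Call one of them $z_0$, and let $G$ consist of the rest. Take $\nu$ uniform on the singletons of $G$, and $a=1/M$. Assumptions 2 and 4 are immediate. Assumption 3 holds with $\lambda_0=1$ and $L=3$.

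*Case II: Condition 2a holds with $V=\mathrm{VC}(\mathcal E)<\infty$.* By (1) and the lower bound on $v_n/n$, we have $k_n\ge n^{1/3}$ for large $n$. Put
$$m=\lceil64h\rceil,\qquad r=\big\lceil k_n\lceil\sqrt n\rceil/m\big\rceil.$$
Since $\mathcal C_n^{\cap\lceil\sqrt n\rceil}\subseteq(\mathcal E^{\cap r})^{\cap m}$, inequality (1) gives
$$\mathrm{VC}(\mathcal E^{\cap r})\ge\frac{v_n}{2m\log_2(3m)}.$$

Choose a set $\mathcal X\cup\{z_0\}$ shattered by $\mathcal E^{\cap r}$, with $|\mathcal X|=N$ and $N+1=\min\{\mathrm{VC}(\mathcal E^{\cap r}),n^2\}$. The family
$$\mathcal F=\{\mathcal X\setminus C:\ C\in\mathcal E,\ z_0\in C\}$$
has VC dimension at most $V$. By shattering, every subset of $\mathcal X$ is a union of $r$ of its members. In particular $\emptyset\in\mathcal F$.

Take $\nu$ from Lemma 4. Its sets have size $O(\log n)$. Put $\nu_x=\nu(x\in H)$, $a_0=E|H|/N\ge1/(4r)$ and $\Theta=400/\theta$. From (5),
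$$\sum_x\nu_x=a_0N,\qquad \sum_x\nu_x^2=E|H\cap H'|\le\Theta a_0^2N.$$
Points with $\nu_x<a_0/4$ contribute at most a quarter of the first sum. The same is true of points with $\nu_x>4\Theta a_0$. Hence at least $N/(8\Theta)$ points have $\nu_x\in[a_0/4,4\Theta a_0]$.

Divide this range into intervals whose endpoints have ratio at most $1+\epsilon$. Their number depends only on $V$ and $\epsilon$. The most populated interval gives a set $G$ satisfying assumption 2, with
$$a\ge a_0/4\ge\frac1{16r},$$
and with $M/N$ bounded below by a constant depending only on $V$ and $\epsilon$. Replace each hole $H$ by $H\cap G$, which can only reduce sizes and overlaps. Then (14) holds.

Let $\lambda_0=\frac12\log(1+\theta)$. For integers $j\ge0$, the quantity $j^2e^{\lambda_0j}$ is at most a constant times $(1+\theta)^j-1$. Also $a_0^2N$ is at most a constant times $a^2M$. Thus (5) gives assumption 3.

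Finally, $\kappa=h/(a\sqrt n)\le16hr/\sqrt n\le k_n/2$ for large $n$. By Chernoff's bound, more than $k_n$ holes are drawn with probability at most $(\sqrt e/2)^{k_n}=o(1/n)$. Removing at most $k_n$ holes leaves a trace of $\mathcal E^{\cap k_n}$. This verifies assumption 4 and proves the claim.

**Part (b).** If $v_n\ne o(n)$, a subsequence as above exists. Take $h=\epsilon=1$ and $\lambda=\lambda_0$. By (14), assumption 1 holds for a sufficiently small fixed $p>0$. The denominator in (10) equals
$$1-2\delta_2\tau+(\delta_2+\Xi)\tau^2,$$
which is less than one for small $\tau>0$. Hence $\limsup\mathcal R_n>0$.

**Part (c).** If $v_n/n\to\infty$, then (14) gives $M/n\to\infty$. Assumption 1 therefore holds with $p=1/2$ and any fixed $\lambda>0$. Take $\tau=1/(1+\epsilon)$ in (10). Let $\lambda\to0$, then $h\to\infty$, and then $\epsilon\to0$. We obtain
$$\liminf\mathcal R_n\ge\frac1{4\delta_1}-\frac14=\frac{\delta_2}{4\delta_1}.$$
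Together with (3), this completes the proof. ∎

## References

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications* 126.

Balogh, J., Bernshteyn, A., Delcourt, M., Ferber, A. and Pham, H. T. (2024). Sunflowers in set systems with small VC-dimension. arXiv:2408.04165.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36.

Csikós, M., Mustafa, N. H. and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research* 20. arXiv:1807.07924.

Dobkin, D. P. and Gunopulos, D. (1995). Concept learning with geometric hypotheses. *COLT*.

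Ge, G., Wang, J., Xu, Z. and Zhao, X. (2026). Bounded VC-dimension implies the Erdős–Rado sunflower conjecture. arXiv:2609.18995.

Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. *Annals of Statistics* 28.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Annals of Statistics* 16.

Goldwasser, S., Kalai, A. T., Kalai, Y. T. and Montasser, O. (2020). Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*. arXiv:2007.05145.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. *FOCS*. arXiv:1908.01034.

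Kouridakis, A., Mehrotra, A., Kalavasis, A. and Caramanis, C. (2026). Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.

Lee, J. H., Mehrotra, A. and Zampetakis, M. (2026). Smoothed analysis of learning from positive samples. *STOC*. arXiv:2504.10428.

Li, S., Gilbert, P. B., Duan, R. and Luedtke, A. (2023). Data fusion using weakly aligned sources. arXiv:2308.14836.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.

Shangguan, C. (2026). Thresholds and spread in set systems of bounded VC-dimension. arXiv:2609.30263.

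Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics* 13.

Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.
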